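# A Short Proof that Coupon Design in Second-Price Auctions is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller can raise the revenue of a second-price auction by giving coupons to some of the bidders. Shen, Tang, Wang, Xu and Yang showed that choosing the best coupons for a sample of value profiles is NP-complete. This paper gives a simpler, self-contained proof.

First, we round all coupons with one random shift. This places the problem in NP and shows that 0/1 values need only 0/1 coupons. Second, we observe that such an auction earns one unit unless exactly one of its interested bidders holds a coupon. A reduction from vertex cover then takes a few lines. Hardness holds even when all values are 0 or 1 and each auction has at most three interested bidders.

## KEYWORDS

Coupon; Second-price auction; NP-completeness; Randomized rounding

## 1 INTRODUCTION

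Advertising platforms often sell impressions by second-price auctions, which earn little when one advertiser is much stronger than the rest. Coupons are one remedy. A weak advertiser who is promised a discount bids more, and this raises the price paid by the strong one. The platform bears the cost of the discount only when its holder wins.

Shen et al. [5] introduced the problem of choosing one coupon per bidder so as to maximize revenue on past auctions. Their main complexity result [5, Theorem 4.1] is that this problem is NP-complete. Their proof, the only earlier one we know, reduces from edge bipartization. It builds four auctions per edge from the values $0$, $L$ and $H$, with the ratio $H/L$ tuned to the size of the graph, and compares the revenue of this gadget under different coupons. It asserts without argument that only the coupons $0$ and $H-L$ matter, and it does not address membership in NP. Both points need care, since revenue is discontinuous in the coupons and a bidder of value zero can win or set the price.

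Our proof is simpler in the following ways:

- One short rounding lemma, valid for every integer instance, gives both the restriction to discrete coupons and membership in NP;
- The reduction uses only the values 0 and 1, so there are no value levels to tune, and the theorem obtained is stronger;
- A single rule gives the revenue of every auction, so the reduction is checked by counting the auctions that fail.

The only external result used is the NP-completeness of vertex cover.

### 1.1 Additional related works

The model, the invariance of revenue under a common shift of the coupons, and the use of one bidder per vertex plus one extra bidder all come from [5]. The same authors later studied coupons in VCG auctions [6]. Paes Leme et al. [4, Proposition 11] proved that optimizing eager personalized reserve prices is NP-hard. They use one auction for each vertex and one for each edge of a graph, and our instance has a similar layout.

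Two further ideas come from outside auction theory. Rounding all variables with one shared random number is a standard way to prove integrality; see Bertsimas et al. [1]. A set that meets no member of a given family exactly once is called a stopping set in coding theory. Krishnan and Shankar [3] reduced vertex cover in connected graphs to finding a small nonempty stopping set, and we use connectivity in the same way as they do.

## 2 PRELIMINARIES

We work in the model of [5]. There are $n\ge 2$ bidders, and bidder $i$ has a value $v_i\ge 0$ and a coupon $c_i\ge 0$.

### 2.1 The auction with coupons

Bidders are ranked by decreasing bid. As in [5], *among equal bids, a smaller coupon ranks first*. Write $(j)$ for the bidder in position $j$. Bidder $(1)$ wins and pays $b_{(2)}-c_{(1)}$, an amount that does not depend on how any remaining ties are broken.

If the highest rival bid is $m$, bidder $i$ gets $v_i+c_i-m$ by winning and $0$ by losing. The bid $v_i+c_i$ always secures the larger of the two, so it is dominant. (This is Vickrey's argument [7]; see also [5, Theorem 3.1].) The revenue is therefore

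$$
Rev(\boldsymbol v;\boldsymbol c)=b_{(2)}-c_{(1)},\qquad\text{where } \boldsymbol b=\boldsymbol v+\boldsymbol c. \tag{1}
$$

### 2.2 Problem formulation

A sample is a list $S=(\boldsymbol v^1,\dots,\boldsymbol v^T)$ of rational value profiles, not necessarily distinct. In the *no-feature case*, the same coupons are used in all $T$ auctions. Minimizing the empirical loss of [5] then means maximizing

$$
Rev_S(\boldsymbol c)=\sum_{t=1}^T Rev(\boldsymbol v^t;\boldsymbol c).
$$

In decision form, the *coupon optimization problem* takes $S$ and a rational number $R$, and asks whether $Rev_S(\boldsymbol c)\ge R$ for some $\boldsymbol c\in\mathbb R_{\ge0}^n$.

## 3 THEORETICAL ANALYSIS

This section shows that integer values need only integer coupons, and then computes the revenue for 0/1 values.

### 3.1 Integral coupons

**Lemma 3.1.** *Let $B$ be an integer, and let all values in $S$ lie in $\{0,1,\dots,B\}$. For every coupon profile $\boldsymbol c$ there is $\boldsymbol c'\in\{0,1,\dots,B\}^n$ with $\max_i c'_i=B$ and $Rev_S(\boldsymbol c')\ge Rev_S(\boldsymbol c)$.*

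*Proof.* Equation (1) makes sense for any real vector $\boldsymbol c$, and adding a constant to all coupons changes neither the ranking nor the revenue. So assume $\max_i c_i=B$, allowing negative entries. Draw a single $\theta$ uniformly from $[0,1)$ and set

$$
c'_i=\max\{0,\lfloor c_i+\theta\rfloor\}.
$$

These coupons lie in $\{0,\dots,B\}$, and the largest equals $B$.

Fix an auction $\boldsymbol v$, with bids $\boldsymbol b$ and winner $w$ under $\boldsymbol c$. Some bidder has coupon $B$, so $b_w\ge B$ and $c_w=b_w-v_w\ge0$. Since values are integers, the new bids are

$$
b'_i=\max\{v_i,\lfloor b_i+\theta\rfloor\}.
$$

Both terms are at most $\lfloor b_w+\theta\rfloor$, so $w$ still has a highest bid. By the tie rule, the new winner's coupon is at most $c'_w=\lfloor c_w+\theta\rfloor$. The two former top bidders each bid at least $\lfloor b_{(2)}+\theta\rfloor$. Hence

$$
Rev(\boldsymbol v;\boldsymbol c')\ge\lfloor b_{(2)}+\theta\rfloor-\lfloor c_w+\theta\rfloor .
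$$

As $\mathbb E\lfloor x+\theta\rfloor=x$ for every real $x$, the right side has mean $Rev(\boldsymbol v;\boldsymbol c)$. Summing over the auctions gives $\mathbb E\,Rev_S(\boldsymbol c')\ge Rev_S(\boldsymbol c)$, so some $\theta$ works. □

### 3.2 Revenue with binary values

For a nonempty set $A$ of bidders, *auction $A$* is the profile with value 1 on $A$ and 0 elsewhere. By Lemma 3.1 with $B=1$, on a sample of such auctions it suffices to give coupon 1 to a *nonempty* set $Z$ of bidders and coupon 0 to the rest. Say that auction $A$ *fails* if $|A\cap Z|=1$.

**Lemma 3.2.** *An auction that does not fail earns $1$. An auction that fails earns at most $0$, and exactly $0$ if $|Z|\ge2$.*

*Proof.* If $|A\cap Z|\ge2$, the top two bids are 2, and the winner pays $2-1$. If $A\cap Z=\emptyset$, the bidders in $A\cup Z$ tie at 1, so a member of $A$ wins and pays $1-0$. If $|A\cap Z|=1$, the common member wins with coupon 1. The second bid is then at most 1, and it equals 1 if $Z$ has another member. □

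## 4 HARDNESS IN THE NO-FEATURE CASE

The vertex cover problem takes a graph $G=(V,E)$ and an integer $0\le k\le|V|$, and asks whether some set of at most $k$ vertices meets every edge. It is NP-complete [2]. We may assume that $G$ is connected, since joining one new vertex to all the others raises the minimum size of a cover by exactly one.

**Theorem 4.1.** *The coupon optimization problem is NP-complete. It remains so when all values are 0 or 1 and each auction has at most three bidders of value 1.*

*Proof.* Scaling values and coupons by a common positive factor scales the revenue by that factor. We may therefore clear denominators and assume that the values are integers of polynomial bit length. Lemma 3.1 then gives every yes-instance a certificate $\boldsymbol c'$ of polynomial bit length, which is checked using (1). So the problem is in NP.

For hardness, take a vertex cover instance $(G,k)$ with $G$ connected. The bidders are the vertices and one extra bidder $s$. The sample consists of:

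- the auction $\{i\}$, once for each vertex $i$;
- the auction $\{s,i,j\}$, repeated $k+1$ times for each edge $ij$.

There are $T=|V|+(k+1)|E|$ auctions, which is polynomially many. Set $R=T-k$.

Suppose $C$ is a vertex cover with $|C|\le k$. The set $Z=C\cup\{s\}$ meets every edge auction at least twice, so only the auctions $\{i\}$ with $i\in C$ fail. By Lemma 3.2, the revenue is $T-|C|\ge R$.

Conversely, suppose some coupons earn at least $T-k$. By Lemmas 3.1 and 3.2, there is a nonempty set $Z$ for which at most $k$ auctions fail. Put $C=Z\cap V$. Each $i\in C$ makes $\{i\}$ fail, so $|C|\le k$. No edge auction fails, because each occurs $k+1$ times.

- If $s\in Z$, this means that every edge has an endpoint in $C$.
- If $s\notin Z$, it means that no edge has exactly one endpoint in the nonempty set $C$. Since $G$ is connected, $C=V$.

In both cases $C$ is a vertex cover of size at most $k$. □

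## 5 CONCLUSION

We first rounded the coupons with one random shift, which gives short certificates for all rational instances. For 0/1 values, the same step leaves only the choice of a nonempty set of coupon holders, and counting failed auctions gives the reduction from vertex cover. This proves the theorem of Shen et al. in full, and shows that the problem is already hard when all positive values are equal.
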